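\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\face}{face}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\title{Lower bounds for convexifying rank-one sets with few side constraints\\ and application to a pool with shared capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Kocuk and Santana convexify a bounded set of nonnegative $n_1\times n_2$ rank-1 matrices with two linear side constraints by enumerating all $2\times2$ supports, which takes $O(n_1^2n_2^2)$ second-order cones. We show that this count is optimal in the worst case up to a constant factor, even if the cones may have any dimension and linear inequalities are not counted. More generally, for each fixed $m\ge2$, we give a set with $m$ side constraints for which every exact formulation by linear inequalities and arbitrary convex constraints of bounded dimension needs $\Omega((n_1n_2)^m)$ of the latter. Support enumeration attains this bound with constraints of dimension $m^2+1$. The set describes one pool whose inflows and outflows share $m$ capacities. For $m=2$ and $n\times n$ matrices with $n$ even, we also show that its polyhedral and second-order cone relaxations with error at most $n^{-13}$ need size $n^{4-o(1)}$, although a linear function can be optimized over it with $O(n^3\log n)$ arithmetic operations.
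\end{abstract}

\section{Introduction}
\subsection{Motivation}

Consider a set of the form
\begin{equation}\label{eq:U}
\cU:=\left\{W\in\R_+^{n_1\times n_2}\,\middle|\,\langle A^k,W\rangle\le b_k\ \ \forall k\in\{1,\dots,m\},\ \rank(W)\le1\right\}.
\end{equation}
Such sets occur in quadratically constrained quadratic programs once products of variables are replaced by matrix entries. In the pooling problem, $W_{ij}$ is the flow from source $i$ to terminal $j$ through a given pool, and the rank constraint expresses perfect mixing.

Dey, Kocuk and Santana~\cite{DKS} identified cases in which a bounded set $\cU$ has a tractable convex hull. If the matrices $A^k$ have rank one and a common positive right factor, then the hull has a linear extended formulation with $O((n_1+m)n_2)$ inequalities~\cite[Theorem~1]{DKS}. If $m=2$, then the hull is second-order cone representable for arbitrary $A^1$ and $A^2$~\cite[Theorem~2]{DKS}. Jalilian and Kocuk~\cite{JK} later gave a second-order cone representation, of exponential size, for separate bounds on all row sums and column sums.

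The formulation for $m=2$ has one piece for every $2\times2$ submatrix, so its size is quadratic in the number of original variables. This looks wasteful. The pieces overlap heavily, and with two rows fixed the columns interact only through the ratio of those rows and the two side constraints. One might therefore hope to let many pieces share a cone, perhaps at the price of more linear inequalities or of another type of cone. We ask whether this is possible.

To cover all these options, we call a representation
\begin{equation}\label{eq:form}
R=\left\{\pi(\xi)\,\middle|\,\xi\in Q,\ L_r(\xi)\in K_r\ \ \forall r\in\{1,\dots,N\}\right\}
\end{equation}
a \emph{formulation} of $R$ with $N$ \emph{convex constraints}. Here $Q$ is any polyhedron, $\pi$ and the $L_r$ are affine maps, and the $K_r$ are finite-dimensional convex sets. Following Saunderson~\cite{Sau}, we measure a convex set $K$ by the largest number of members in a chain of nonempty faces. We call this number its \emph{height} $h(K)$. A second-order cone of any dimension has height at most $3$. The cone of $d\times d$ positive semidefinite matrices and every convex subset of $\R^d$ have height at most $d+1$.

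\subsection{Contributions}

In Section~\ref{sec:general}, we construct, for every $m\ge2$ and $n_1,n_2\ge m$, a bounded set~\eqref{eq:U} such that every formulation of its convex hull satisfies
\[
\sum_{r=1}^N\big(20m+30h(K_r)\big)^{2m}\ \ge\ \lfloor n_1/m\rfloor^m\,\lfloor n_2/m\rfloor^m .
\]
The size of $Q$ does not enter the bound. Hence the worst-case number of second-order cones for two side constraints is $\Theta(n_1^2n_2^2)$. For fixed $m$ and fixed $h\ge m^2+2$, the worst-case number of convex constraints of height at most $h$ is $\Theta((n_1n_2)^m)$. In both cases support enumeration is optimal up to a constant factor.

In Section~\ref{sec:pool}, we interpret the set as a pool with $m$ shared capacities. For $m=2$ and square matrices, we show that the exponent $4$ persists for polyhedral and second-order cone relaxations whose error is a suitable inverse polynomial. In that result linear inequalities are counted. Section~\ref{sec:compare} relates our bounds and methods to earlier work.

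\section{General results}\label{sec:general}

\textbf{Notation:} We write $[n]:=\{1,\dots,n\}$ and $x(I):=\sum_{i\in I}x_i$, and $\|\cdot\|$ is the Euclidean norm. The empty set counts as a face, of dimension $-1$. For a subset $X$ of a convex set $K$, $\face(X)$ is the smallest face of $K$ containing $X$. We use two standard facts, which do not require $K$ to be closed~\cite[Section~18]{Roc}. First, dimension increases strictly along a chain of faces. Second, a convex combination of finitely many points with positive weights lies in the relative interior of the smallest face containing them. Throughout, $m\ge2$ and $n_1,n_2\ge m$.

\subsection{An upper bound by support enumeration}

We begin with the benchmark. Its proof is the perturbation argument of~\cite{DKS}, applied to $m$ constraints and followed by disjunctive programming~\cite{Bal}.

\begin{proposition}\label{prop:upper}
If the set $\cU$ in~\eqref{eq:U} is bounded, then $\conv(\cU)$ has a formulation with at most $\binom{n_1}{m}\binom{n_2}{m}$ convex constraints, each with $K_r\subseteq\R^{m^2+1}$.
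\end{proposition}

\begin{proof}
The set $\cU$ is compact. Let $xy^\top$, with $x,y\ge0$, be a nonzero extreme point of its convex hull. If $y$ had more positive entries than there are tight side constraints, then some $\eta\neq0$ supported on those entries would satisfy $x^\top A^k\eta=0$ for every tight $k$. For small $\eta$, both points $x(y\pm\eta)^\top$ would lie in $\cU$, which is impossible. The same holds for $x$, so every extreme point is supported on an $m\times m$ submatrix $I\times J$.

Let $\cU_{IJ}$ be the set of points of $\cU$ supported on $I\times J$. For each nonempty $\cU_{IJ}$, require $(\lambda_{IJ},W^{IJ})$ to lie in the cone generated by $\{1\}\times\conv(\cU_{IJ})$. The equations $\sum\lambda_{IJ}=1$ and $W=\sum W^{IJ}$ complete the formulation.
\end{proof}

\subsection{A hard set and its valid inequalities}

Partition the rows into nonempty sets $I_1,\dots,I_m$ and the columns into nonempty sets $J_1,\dots,J_m$. Define
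\begin{equation}\label{eq:S}
\cS:=\Big\{W\in\R_+^{n_1\times n_2}\ \Big|\ \sum_{i\in I_k}\sum_{j=1}^{n_2}W_{ij}+\sum_{j\in J_k}\sum_{i=1}^{n_1}W_{ij}\le2m\ \ \forall k\in[m],\ \rank(W)\le1\Big\}.
\end{equation}
Adding the side constraints gives $\sum_{i,j}W_{ij}\le m^2$, so $\cS$ is bounded. Let $\cF$ be the face of $\conv(\cS)$ on which $\sum_{i,j}W_{ij}=m^2$.

A \emph{line} is a row or a column, and $V$ is the set of all $n_1+n_2$ lines. A \emph{transversal} is a subset of $V$ with exactly one line from each of the $2m$ parts. Let $E$ be the set of transversals. Put
\[
H:=\Big\{z\in\R^m\ \Big|\ \sum_{k=1}^mz_k=0\Big\},\qquad Z:=H\cap[-1,1]^m,\qquad Z^\circ:=H\cap(-1,1)^m .
\]
Let $w_v(z):=1+z_k$ for $v\in I_k$, and $w_v(z):=1-z_k$ for $v\in J_k$. For $e\in E$ and $z\in Z$, define
\[
W(e,z)_{ij}:=\begin{cases}w_i(z)w_j(z)&\text{if row $i$ and column $j$ belong to $e$,}\\0&\text{otherwise.}\end{cases}
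\]

\begin{proposition}\label{prop:face}
We have $\cF=\conv\{W(e,z)\mid e\in E,\ z\in Z\}$.
\end{proposition}

\begin{proof}
Each $W(e,z)$ is nonnegative, has rank one and satisfies all side constraints with equality. Conversely, $\cF=\conv(\cS\cap\cF)$, and a point of $\cS\cap\cF$ can be written as $xy^\top$ with $x,y\ge0$ both summing to $m$. All side constraints are tight at it, so $x(I_k)+y(J_k)=2$ for all $k$. Thus $x(I_k)=1+z_k$ and $y(J_k)=1-z_k$ for some $z\in Z$. Choose one line from each part independently, with probabilities proportional to $x$ or $y$, and arbitrarily in a part of mass zero. The resulting random transversal $e$ satisfies $\E\,W(e,z)=xy^\top$.
\end{proof}

The orthogonal projections onto $H$ of the $m$ unit vectors have pairwise inner products $-1/m$. Taking the positive multiples of small neighborhoods of these projections, we fix nonempty cones $D_1,\dots,D_m$, open in $H$, such that
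\begin{equation}\label{eq:obtuse}
\langle d,d'\rangle<0\qquad\forall d\in D_k,\ d'\in D_l,\ k\neq l .
\end{equation}
The next inequalities touch $\cF$ at many prescribed points, with a separate choice for every line outside a given set $B$.

\begin{proposition}\label{prop:valid}
Let $B\subseteq V$ and $z^0\in Z^\circ$. For every $k\in[m]$ and $v\in(I_k\cup J_k)\setminus B$, let $z^v\in Z^\circ\cap(z^0+D_k)$. Then there is a linear function $g$, nonnegative on $\cF$, with the following properties:
\begin{enumerate}
\item If $e\subseteq B$, then $g(W(e,z))=\|z-z^0\|^2$ for all $z\in Z$.
\item If $e\setminus B=\{v\}$, then $g(W(e,z^v))=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $d_v:=(z^v-z^0)/w_v(z^v)$ for $v\notin B$, and $d_v:=0$ for $v\in B$. Define
\[
\phi(e,z):=\Big\|z-z^0-\sum_{v\in e}w_v(z)d_v\Big\|^2-2\sum_{\{u,v\}}w_u(z)w_v(z)\langle d_u,d_v\rangle,
\]
where the last sum runs over the pairs of distinct rows of $e$ and the pairs of distinct columns of $e$. By~\eqref{eq:obtuse}, $\phi\ge0$ on $E\times Z$. The last sum vanishes when $|e\setminus B|\le1$, so $\phi$ takes the values required in (i) and (ii). By Proposition~\ref{prop:face}, it remains to show that $\phi(e,z)$ is a linear function of $W(e,z)$.

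When the square is expanded, the row--row and column--column cross terms cancel:
\begin{align*}
\phi(e,z)=\|z-z^0\|^2&+\sum_{v\in e}w_v(z)\Big(w_v(z)\|d_v\|^2-2\langle z-z^0,d_v\rangle\Big)\\
&+2\sum_{\text{rows }i}\ \sum_{\text{columns }j}\langle d_i,d_j\rangle\,W(e,z)_{ij}.
\end{align*}
For a row $i$, we have $\sum_{j\in J_k}W(e,z)_{ij}=\mathbf 1[i\in e]\,w_i(z)(1-z_k)$. The functions $1-z_k$ sum to $m$ on $H$, so they span the affine functions on $H$. Hence $\mathbf 1[i\in e]\,w_i(z)\lambda(z)$ is linear in $W(e,z)$ for every affine function $\lambda$. The same holds for columns, which takes care of the middle term. Summing over $i\in I_k$ shows that $(1+z_k)\lambda(z)$ is linear in $W(e,z)$. These products span the polynomials of degree at most two on $H$, including $\|z-z^0\|^2$.
\end{proof}

\subsection{A matching lower bound}

We can now state the main result.

\begin{theorem}\label{thm:main}
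Every formulation~\eqref{eq:form} of $\conv(\cS)$ satisfies
\[
\sum_{r=1}^N\big(20m+30h(K_r)\big)^{2m}\ \ge\ \prod_{k=1}^m|I_k|\,|J_k| .
\]
\end{theorem}

The proof has two parts. Proposition~\ref{prop:cover} shows that, for any $B\subseteq V$, each transversal inside $B$ must be served by some convex constraint. Proposition~\ref{prop:count} shows that, for a random $B$, one constraint serves only a few transversals on average.

\begin{proposition}\label{prop:cover}
Given a formulation~\eqref{eq:form} of $\conv(\cS)$, there are faces $X_r(e)$ and $Y_r(B)$ of $K_r$, for $r\in[N]$, $e\in E$ and $B\subseteq V$, with the following properties:
\begin{enumerate}
\item For each $r$ and $B$, at most $h(K_r)$ lines $v$ admit a transversal $e$ with $e\setminus B=\{v\}$ and $X_r(e)\not\subseteq Y_r(B)$.
\item For each $B$ and each transversal $e\subseteq B$, there is $r\in[N]$ with $X_r(e)\not\subseteq Y_r(B)$.
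\end{enumerate}
\end{proposition}

\begin{proof}
Let $K_0:=Q$ and let $L_0$ be the identity. For each $(e,z)$, fix a feasible $\xi(e,z)$ with $\pi(\xi(e,z))=W(e,z)$, and put $a_r(e,z):=L_r(\xi(e,z))$. No regularity of these maps is assumed.

We first choose the faces $X_r(e)$. Call a subset of $Z^\circ$ \emph{thick} if its closure has nonempty interior in $H$, and \emph{thin} otherwise. A finite union of thin sets is thin. Choose a thick set $G$ that minimizes the nonnegative integer
\[
\sum_{r=0}^N\sum_{e\in E}\dim\face(a_r(e,G)).
\]
Let $O$ be a nonempty open subset of $H$ contained in the closure of $G$. The set $G\cap O$ is thick and is again a minimizer, so we may assume that $G$ is a dense subset of $O$. Define $X_r(e):=\face(a_r(e,G))$ for $0\le r\le N$. For every face $Y$ of $K_r$, we have
\begin{equation}\label{eq:thin}
X_r(e)\not\subseteq Y\quad\Longrightarrow\quad\{z\in G\mid a_r(e,z)\in Y\}\text{ is thin}.
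\end{equation}
Indeed, replacing $G$ by this subset would lower one dimension in the sum and raise none. Since $Q$ has finitely many faces,~\eqref{eq:thin} gives a point $z^0\in G$ with
\begin{equation}\label{eq:poly}
\face(\{a_0(e,z^0)\})=X_0(e)\qquad\forall e\in E .
\end{equation}

Next fix $B$. We build a finite set $T\subseteq E\times G$, starting from $T=\{(e,z^0)\mid e\subseteq B\}$, and write $Y_r:=\face(a_r(T))$ for the current $T$. Process the lines $v\notin B$ one at a time. If $v\in I_k\cup J_k$, then $G\cap(z^0+D_k)$ is thick, because $z^0\in O$ and $D_k$ is an open cone. By~\eqref{eq:thin}, it contains a point $z^v$ such that
\[
a_r(e,z^v)\notin Y_r\quad\text{for all $(r,e)$ with $e\setminus B=\{v\}$ and $X_r(e)\not\subseteq Y_r$}.
\]
Add to $T$ all pairs $(e,z^v)$ with $e\setminus B=\{v\}$. Let $Y_r(B)$ be the final value of $Y_r$. Every line counted in (i) enlarged $Y_r$ when it was processed. This can happen at most $h(K_r)$ times, which proves (i).

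To prove (ii), suppose that $e\subseteq B$ and $X_r(e)\subseteq Y_r(B)$ for all $r\in[N]$. By~\eqref{eq:poly}, this inclusion also holds for $r=0$. Pick $z\in G\setminus\{z^0\}$, and let $\bar\xi$ be the average of $\xi(\cdot,\cdot)$ over $T$. For $0\le r\le N$, the point $L_r(\bar\xi)$ lies in the relative interior of $Y_r(B)$, and $a_r(e,z)\in Y_r(B)$. Therefore
\[
\xi^*:=\bar\xi+\delta\big(\bar\xi-\xi(e,z)\big)
\]
is feasible for small $\delta>0$. The entries of $\pi(\xi^*)$ sum to $m^2$, so $\pi(\xi^*)\in\cF$. However, the function $g$ of Proposition~\ref{prop:valid} vanishes at all points indexed by $T$. Thus $g(\pi(\xi^*))=-\delta\|z-z^0\|^2<0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:count}
Let $K$ be a convex set of height $h$, with faces $X(e)$ for $e\in E$ and $Y(B)$ for $B\subseteq V$. For a face $Y$, put
\[
\partial(B,Y):=\{v\in V\setminus B\mid e\setminus B=\{v\}\text{ and }X(e)\not\subseteq Y\text{ for some }e\in E\}.
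\]
Assume that $|\partial(B,Y(B))|\le h$ for all $B$, and let $E_B:=\{e\in E\mid e\subseteq B,\ X(e)\not\subseteq Y(B)\}$. If $B$ is a uniformly random subset of $V$, then $\E|E_B|\le(10m+15h)^{2m}$.
\end{proposition}

\begin{proof}
We first find many lines that can be deleted from $B$ independently of each other. Let $V_B\subseteq B$ be the union of the members of $E_B$. For each $v\in V_B$, choose $e_v\in E_B$ containing $v$, and join $v$ to the other lines of $e_v$. In the resulting graph, any $s$ vertices span at most $(2m-1)s$ edges. Every nonempty subgraph therefore has a vertex of degree at most $4m-2$, and there is an independent set $F_B$ with $|F_B|\ge|V_B|/(4m)$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
|E_B|\le\big(|V_B|/(2m)\big)^{2m}\le(2|F_B|)^{2m}.
\end{equation}
Let $F\subseteq F_B$ and $B':=B\setminus F$. Then
\begin{equation}\label{eq:sandwich}
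F\ \subseteq\ \partial(B',Y(B))\ \subseteq\ F\cup\partial(B,Y(B)).
\end{equation}
The first inclusion holds because $e_v\setminus B'=\{v\}$ for $v\in F$. The second holds because $e\setminus B'=\{v\}$ with $v\notin F$ implies $e\setminus B=\{v\}$.

We next show that $B'$ leaves few possibilities for $F$. Fix $B'\subseteq V$. Call $F$ \emph{admissible} if some face $Y$ satisfies $F\subseteq\partial(B',Y)$ and $|\partial(B',Y)\setminus F|\le h$. We claim that
\begin{equation}\label{eq:kraft}
\sum_{F\text{ admissible}}2^{-|F|}\le16^h .
\end{equation}
For $v\notin B'$, let $X_v$ be the smallest face containing every $X(e)$ with $e\setminus B'=\{v\}$. Thus $v\in\partial(B',Y)$ if and only if $X_v\not\subseteq Y$. Consider the following random procedure. Start with $Y'=\emptyset$ and scan $V\setminus B'$ in a fixed order. Skip $v$ if $X_v\subseteq Y'$. Otherwise, do one of the following:
\begin{itemize}
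\item with probability $1/2$, output $v$;
\item with probability $1/4$, discard $v$;
\item with probability $1/4$, replace $Y'$ by $\face(Y'\cup X_v)$.
\end{itemize}
Given an admissible $F$ and a corresponding $Y$, consider the run that outputs the lines of $F$, discards those of $\partial(B',Y)\setminus F$, and enlarges $Y'$ at every other line that is not skipped. In this run $Y'\subseteq Y$ at all times, so no line of $\partial(B',Y)$ is skipped. There are at most $h$ discards and at most $h$ enlargements. Hence the output is exactly $F$ with probability at least $2^{-|F|}4^{-2h}$. Summing over $F$ proves~\eqref{eq:kraft}.

The pair $(B',F)$ determines $B$. Therefore~\eqref{eq:sandwich} and~\eqref{eq:kraft} give
\[
\sum_{B\subseteq V}(3/2)^{|F_B|}=\sum_{B\subseteq V}\ \sum_{F\subseteq F_B}2^{-|F|}\le2^{|V|}16^h .
\]
In particular, $\E\exp(0.4|F_B|)\le\exp(3h)$. Put $\theta:=2m/(2m+3h)$. Jensen's inequality yields $\E\exp(0.4\theta|F_B|)\le\exp(3h\theta)\le\exp(2m)$. Since $x^{2m}\le(2m)^{2m}\exp(x-2m)$ for $x\ge0$, we get $\E(0.4\theta|F_B|)^{2m}\le(2m)^{2m}$. Together with~\eqref{eq:amgm}, this gives $\E|E_B|\le(10m/\theta)^{2m}=(10m+15h)^{2m}$.
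\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A uniformly random $B$ contains $2^{-2m}|E|$ transversals on average. By Proposition~\ref{prop:cover}(i), Proposition~\ref{prop:count} applies to each $K_r$. By Proposition~\ref{prop:cover}(ii), the $N$ resulting sets $E_B$ cover all transversals inside $B$. Hence $2^{-2m}|E|\le\sum_{r=1}^N(10m+15h(K_r))^{2m}$, and $|E|=\prod_k|I_k||J_k|$.
\end{proof}

Combining the two bounds settles the worst case.

\begin{theorem}\label{thm:tight}
Consider formulations of $\conv(\cU)$, where $\cU$ ranges over the bounded sets~\eqref{eq:U} with $m$ side constraints.
\begin{enumerate}
\item Fix $m\ge2$ and $h\ge m^2+2$. If all $K_r$ must have height at most $h$, then the number of convex constraints needed in the worst case is $\Theta((n_1n_2)^m)$.
\item Let $m=2$. If all $K_r$ must be second-order cones, of any dimensions, then the number of cones needed in the worst case is $\Theta(n_1^2n_2^2)$.
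\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:main} with $|I_k|\ge\lfloor n_1/m\rfloor$ and $|J_k|\ge\lfloor n_2/m\rfloor$. The upper bound in (i) is Proposition~\ref{prop:upper}. The upper bound in (ii) comes from the proof of~\cite[Theorem~2]{DKS}. Each $\cU_{IJ}$ is then the intersection of a quadric with a polytope in $\R^4$ that has a bounded number of facets. The convex hull of such a set has a second-order cone representation of bounded size~\cite{SD}.
\end{proof}

The lower bound in (ii) also holds within the more structured class of~\cite[Theorem~3]{DKS}. Take $n_1=n_2$ and use the same bipartition for rows and columns. Let $\beta$ equal $2$ on $I_1$ and $1$ on $I_2$, and let $\beta'$ take these values in the opposite order. Impose $\beta^\top W\beta\le1$ and $\beta'^\top W\beta'\le1$. The difference of the two left-hand sides is $3/2$ times the corresponding difference in~\eqref{eq:S}. Thus the nonnegative rank-1 points at which both constraints are tight are, up to positive scaling, the points of $\cS\cap\cF$. Since $g$ has no constant term, the proof of Theorem~\ref{thm:main} applies to the face where both constraints are tight, with the points $W(e,z)$ rescaled.

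\section{Application of results to the pooling problem}\label{sec:pool}

\subsection{Convex hull of a pool with shared capacities}

Suppose that a pool is served by $m$ facilities, such as berths or two-way pipelines. Facility $k$ handles the deliveries from the sources in $I_k$ and the shipments to the terminals in $J_k$. Row sums of $W$ are inflows and column sums are outflows. If the facilities have equal capacities, then the feasible flows form the set $\cS$, up to a choice of units.

Capacities that involve only inflows, or only outflows, are covered by the compact linear formulation of~\cite[Theorem~1]{DKS}, however many there are. Theorem~\ref{thm:main} shows that two capacities shared between inflows and outflows can already require $\Omega(n_1^2n_2^2)$ second-order cones.

\subsection{Polyhedral and conic relaxations}\label{sec:relax}

The proof of Theorem~\ref{thm:main} relies on exactness, so we ask next whether a small error helps. In this subsection and in the appendix, $m=2$ and all four parts have the same size $p\ge2$. Thus $n_1=n_2=2p$.

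An \emph{$\epsilon$-relaxation} is a set $R\supseteq\conv(\cS)$ all of whose points lie within distance $\epsilon$ of $\conv(\cS)$ in the entrywise $\ell_1$ norm. The \emph{size} of a second-order cone formulation is the number of inequalities describing $Q$ plus the sum of the dimensions of the cones. Equations are not counted. A formulation is \emph{linear} if $N=0$. We first record what can be achieved.

\begin{proposition}\label{prop:achieve}
The following hold:
\begin{enumerate}
\item $\conv(\cS)$ has a second-order cone formulation of size $O(p^4)$.
\item For $0<\epsilon\le1/2$, some $\epsilon$-relaxation has a linear formulation of size
\[
O\big(\min\{p^4\log(1/\epsilon),\ p^3/\sqrt\epsilon\}\big).
\]
\item A linear function can be minimized over $\cS$ with $O(p^3\log p)$ arithmetic operations.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:achieve}. The second bound in (ii) comes from discretizing a ratio variable, and it improves on the exponent $4$ when $\epsilon=p^{-a}$ with $a<2$. For a sufficiently small inverse-polynomial error, no linear or second-order cone formulation does so.

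\begin{theorem}\label{thm:approx}
Let $\epsilon=p^{-13}$. Every linear formulation of an $\epsilon$-relaxation has size $\Omega(p^4/\log^3p)$. Every second-order cone formulation of an $\epsilon$-relaxation has size $\Omega(p^4/\log^4p)$.
\end{theorem}

We prove Theorem~\ref{thm:approx} in Appendix~\ref{app:approx}. By Proposition~\ref{prop:achieve}, both bounds are tight up to powers of $\log p$. They exceed the cost of optimizing over $\cS$ by a factor of almost $p$.

\subsection{Comparison with previous work}\label{sec:compare}

Table~\ref{tab:compare} collects the bounds. We know of no earlier lower bound for two side constraints that grows faster than the number of original variables.

\begin{table}[ht]
\centering
\caption{Bounds for the set $\cS$ of $n\times n$ matrices with equal parts and fixed $m$.}\label{tab:compare}
\smallskip
\small
\begin{tabular}{llll}
Formulation & Quantity counted & Upper bound & New lower bound\\
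\hline
Exact, $m=2$ & second-order cones & $O(n^4)$ \cite{DKS} & $\Omega(n^4)$\\
Exact, $m\ge2$ & constraints of height $\le m^2+2$ & $O(n^{2m})$ & $\Omega(n^{2m})$\\
Linear, $m=2$, error $n^{-13}$ & size & $O(n^4\log n)$ & $\Omega(n^4/\log^3n)$\\
Conic, $m=2$, error $n^{-13}$ & size & $O(n^4)$ \cite{DKS} & $\Omega(n^4/\log^4n)$
\end{tabular}
\end{table}

Two lines of work are closest in method. Fawzi~\cite{Faw}, Averkov~\cite{Ave} and Saunderson~\cite{Sau} use neighborliness, with Tur\'an or Ramsey arguments, to show that certain convex cones have no formulation at all by finitely many simple cones. The height parameter and the tracking of smallest faces in Proposition~\ref{prop:cover} come from that work. Our setting differs in that formulations exist, and the task is to count their constraints.

The second line follows Yannakakis~\cite{Yan} and proves lower bounds for the correlation polytope from the unique disjointness pattern. It covers linear formulations~\cite{FMPTW,KW}, linear relaxations~\cite{BFPS}, and semidefinite blocks of fixed size~\cite{FP}. Our distinction between $|e\setminus B|=0$ and $|e\setminus B|=1$ is the same pattern. Those results concern a polytope, so they give no bound when linear inequalities are free. Proposition~\ref{prop:valid} realizes the pattern by tangencies to curved pieces, with two lines of a transversal for each side constraint. This is what yields the exponent $2m$.

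Two smaller steps also have precedents. The random procedure behind~\eqref{eq:kraft} is in the spirit of the counting method of Clarkson and Shor~\cite{CS}. The rescaling of cones in Appendix~\ref{app:approx} follows an idea of Bri\"et, Dadush and Pokutta~\cite{BDP}.

\section{Conclusion}

For a fixed number of side constraints, support enumeration uses the smallest possible number of convex constraints of bounded height, in the worst case and up to a constant factor. In particular, the order of the number of cones in the two-constraint formulation of~\cite{DKS} cannot be reduced. The hard instances are single pools with shared capacities. Our constants are large, so the results describe growth rates and do not rule out savings on small instances.

Three questions remain open. First, Theorem~\ref{thm:main} gives nothing useful for one large semidefinite block, and we do not know the correct dependence on the height. Second, Theorem~\ref{thm:approx} covers only $m=2$. Third, the infimum of the exponents $a$ for which error $p^{-a}$ forces size $p^{4-o(1)}$ lies between $2$ and $13$, and we have not determined it.

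\appendix
\section{Omitted proofs}

We use the following theorem of Ben-Tal and Nemirovski~\cite{BN}. For $0<\eta\le1$, there is a polyhedral cone $\Pi\subseteq\R\times\R^{d-1}$, with a linear formulation of size $O(d\log(2/\eta))$, such that
\begin{equation}\label{eq:BN}
\{(t,y)\mid\|y\|\le t\}\ \subseteq\ \Pi\ \subseteq\ \{(t,y)\mid\|y\|\le(1+\eta)t\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:achieve}}\label{app:achieve}

An extreme point of $\conv(\cS)$ outside $\cF$ has at most one tight side constraint. By the proof of Proposition~\ref{prop:upper}, it has at most one nonzero entry. The convex hull of the points of $\cS$ with at most one nonzero entry is a simplex $\Delta$ of dimension $4p^2$. Hence $\conv(\cS)$ is the convex hull of $\Delta$ and the $p^4$ arcs $\{W(e,(t,-t))\mid -1\le t\le1\}$.

The convex hull of each arc is the image of $\{(t,u)\mid t^2\le u\le1\}$ under an affine map whose Lipschitz constant is bounded independently of $p$. Disjunctive programming gives (i). Applying~\eqref{eq:BN} to each piece, with $\eta$ a small constant multiple of $\epsilon$, gives the first bound in (ii).

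For the second bound, restrict $t$ to a uniform grid in $[-1,1]$ with $O(1/\sqrt\epsilon)$ points, including the endpoints. For a suitable constant, each arc is within distance $\epsilon$ of its inscribed polygon. With the two rows and the grid point fixed, the convex hull over all choices of columns is an affine image of a product of two simplices, and has a formulation of size $O(p)$. Take the convex hull of $\Delta$ and these $O(p^2/\sqrt\epsilon)$ polytopes. Then take its Minkowski sum with the $\ell_1$ ball of radius $\epsilon$, which costs $O(p^2)$ further inequalities.

For (iii), let $C$ be the objective, fix $i\in I_1$ and $i'\in I_2$, and put $\lambda_j(t):=(1+t)C_{ij}+(1-t)C_{i'j}$. The minimum over the corresponding arcs at parameter $t$ is
\[
(1-t)\min_{j\in J_1}\lambda_j(t)+(1+t)\min_{j\in J_2}\lambda_j(t).
\]
The two lower envelopes can be computed with $O(p\log p)$ operations. The displayed function then has $O(p)$ quadratic pieces, and each is minimized in constant time. There are $p^2$ pairs of rows, and $\Delta$ takes $O(p^2)$ more operations. \qed

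\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Put $P_1:=I_1$, $P_2:=J_2$, $P_3:=I_2$ and $P_4:=J_1$, and write a transversal as $e=\{v_1,v_2,v_3,v_4\}$ with $v_a\in P_a$. For $\rho\ge0$, let $z\in Z$ be given by $1+z_1=2/(1+\rho)$. Then
\begin{equation}\label{eq:bracket}
\langle C,W(e,z)\rangle=\frac4{(1+\rho)^2}\Big[C_{v_1v_2}+\rho\,(C_{v_1v_4}+C_{v_3v_2})+\rho^2C_{v_3v_4}\Big].
\end{equation}
By continuity and Proposition~\ref{prop:face}, $\langle C,\cdot\rangle$ is nonnegative on $\cF$ if the bracket is nonnegative for all $e$ and all $\rho\ge0$. Let $\rho_\ell:=1+\ell/p$ for $0\le\ell\le p$. For $\ell\in[p]$, let $W[e,\ell]$ be the point with $\rho=\rho_\ell$. We call these $p^5$ matrices the \emph{test points}.

A \emph{marking} $\omega$ declares each line to be plain, to be starred, or to carry a label $\tau\in[p]$. A transversal is plain if all its lines are. For $\ell\in[p]$, let $T(\omega,\ell)$ consist of the following pairs:
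\begin{itemize}
\item[(a)] $(e,\ell)$, where one of $v_1,v_2$ is starred and the other three lines are plain;
\item[(b)] $(e,\ell)$, where $v_3,v_4$ are starred and $v_1,v_2$ are plain;
\item[(c)] $(e,\tau)$ with $\tau<\ell$, where one of $v_3,v_4$ has label $\tau$ and the other three lines are plain.
\end{itemize}

\begin{proposition}\label{prop:valid2}
For every marking $\omega$ and every $\ell\in[p]$, there is an affine function $g$, nonnegative on $\conv(\cS)$, with the following properties:
\begin{enumerate}
\item The coefficient of each $W_{ij}$ has absolute value at most $48$, and $g\le64$ at the test points.
\item $g(W[e,\tau])=0$ for all $(e,\tau)\in T(\omega,\ell)$.
\item $g(W[e,\ell])\ge4/(9p^2)$ for all plain $e$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma:=\rho_{\ell-1}$ and $\kappa:=\sigma/\rho_\ell<1$. Put $\gamma_v:=1/\kappa$ if $v\in P_1\cup P_2$ is starred. Put $\gamma_v:=\sigma/\rho_\tau$ if $v\in P_3\cup P_4$ has a label $\tau<\ell$. In all other cases put $\gamma_v:=1$. Thus $1\le\gamma_v\le2$. Writing $\gamma_a$ for $\gamma_{v_a}$, define
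\begin{align*}
C_{v_1v_2}&:=\sigma^2\gamma_1^2\gamma_2^2, & C_{v_1v_4}&:=\sigma(3-2\gamma_1-2\gamma_4),\\
C_{v_3v_4}&:=\gamma_3^2\gamma_4^2, & C_{v_3v_2}&:=\sigma(3-2\gamma_3-2\gamma_2),
\end{align*}
with three exceptions. If $v_4$ is starred, set $C_{v_1v_4}:=-\sigma\kappa$. If $v_3$ is starred, set $C_{v_3v_2}:=-\sigma\kappa$. If both are starred, set $C_{v_3v_4}:=\kappa^2$. Since $\sigma\gamma_1\le2$, all entries have absolute value at most $16$.

If neither $v_3$ nor $v_4$ is starred, then the bracket in~\eqref{eq:bracket} equals
\[
(\sigma\gamma_1\gamma_2-\rho\gamma_3\gamma_4)^2+2\sigma\rho\Big(\prod_{a=1}^4\gamma_a-1-\sum_{a=1}^4(\gamma_a-1)\Big).
\]
Both terms are nonnegative, and the second is zero when at most one $\gamma_a$ exceeds $1$. The bracket therefore vanishes in cases (a) and (c), and it equals $1/p^2$ for plain $e$ and $\rho=\rho_\ell$. If exactly one of $v_3,v_4$ is starred, then an entry that was at most $-\sigma$ has been raised to $-\sigma\kappa$, so the bracket stays nonnegative. If both are starred, then the bracket equals $\sigma^2(\gamma_1^2\gamma_2^2-1)+(\sigma-\kappa\rho)^2$. This is nonnegative and vanishes in case (b).

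Now let $g(W):=\langle C,W\rangle+32\big(4-\sum_{i,j}W_{ij}\big)$. It agrees with $\langle C,W\rangle$ on $\cF$, so (i)--(iii) follow. To check nonnegativity, write $W\in\cS$ as $s\,xy^\top$, where $x$ and $y$ are probability vectors and $s\ge0$. Put $q:=|x(I_1)+y(J_1)-1|$. The two side constraints say that $sq\le4-s$. There is a probability vector $y'$ with $y'(J_1)=1-x(I_1)$ and $\|y-y'\|_1=2q$. Since $4xy'^\top\in\cF$, we get $\langle C,W\rangle\ge-16\cdot2sq\ge-32(4-s)$.
\end{proof}

From now on the marking is random. Independently, each line is plain with probability $1/3$, is starred with probability $1/3$, and has each label with probability $1/(3p)$.

\begin{proposition}\label{prop:count2}
Let $\cA\subseteq E\times[p]$. Call $\ell$ \emph{good} for $\omega$ if $\cA\cap T(\omega,\ell)=\emptyset$. The expected number of pairs $(e,\ell)\in\cA$ with $e$ plain and $\ell$ good is $O(p\log^3p)$, uniformly in $\cA$.
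\end{proposition}

\begin{proof}
Let $\cA_\ell$ be the set of plain $e$ with $(e,\ell)\in\cA$. Let $\Gamma_\ell$ be the bipartite graph formed by the pairs $\{v_3,v_4\}$ that occur in $\cA_\ell$, and let $u_\ell$ be the number of lines in these pairs. Put $f:=\lceil30\ln p\rceil$. Call $\ell$ \emph{exceptional} if it is good and, in addition, $\cA_\ell$ uses more than $f$ lines of $P_1$, or uses more than $f$ lines of $P_2$, or $\Gamma_\ell$ has a matching with more than $f$ edges.

We first bound the probability that a fixed $\ell$ is exceptional. Condition on the marking outside $P_1$, and consider the lines $v_1$ that complete three plain lines to some $e$ with $(e,\ell)\in\cA$. If $\ell$ is good, then none of them is starred, by (a). When there are more than $f$ of them, this has probability at most $(2/3)^f$. The same applies to $P_2$.

For the matching, condition on the marking of $P_1\cup P_2$ and on which lines of $P_3\cup P_4$ have no label. Consider the pairs of unlabelled lines $\{v_3,v_4\}$ that complete plain $v_1,v_2$ to some $e$ with $(e,\ell)\in\cA$. They form a graph containing $\Gamma_\ell$. The edges of any fixed matching in this graph have both ends starred independently, each with probability $1/4$. By (b), none does if $\ell$ is good. Altogether, $\ell$ is exceptional with probability at most $3(3/4)^f\le3p^{-8}$. Exceptional indices therefore contribute at most $3p^{-3}$ to the expectation.

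If $\ell$ is good and not exceptional, then $\Gamma_\ell$ has a vertex cover of size at most $f$ by K\H{o}nig's theorem. It then has at most $fu_\ell$ edges, and $|\cA_\ell|\le f^3u_\ell$. It remains to prove that
\begin{equation}\label{eq:sumu}
\E\sum_{\ell\text{ good}}u_\ell\le3p .
\end{equation}

Call $(e,\tau)\in\cA$ a \emph{witness at level $\tau$} if one of $v_3,v_4$ has label $\tau$ and the other three lines are plain. Let $\ell^*(\omega)$ be the smallest level of a witness, or $\infty$ if there is none. By (c), every good $\ell$ satisfies $\ell\le\ell^*$. The index $\ell=\ell^*$ contributes at most $2p$ to~\eqref{eq:sumu}.

Consider a triple $(\omega,\ell,v)$ in which $\ell<\ell^*(\omega)$ and $v$ is one of the $u_\ell$ lines of $\Gamma_\ell$. Obtain $\omega'$ by giving the plain line $v$ the label $\ell$, so that $\Pr(\omega)=p\Pr(\omega')$. The marking $\omega'$ has a witness at level $\ell$. Each of its witnesses at level at most $\ell$ contains $v$, since otherwise it would also be a witness for $\omega$. Thus $\ell=\ell^*(\omega')$, and $v$ is the labelled line of every witness at that level. Consequently $\omega'$ determines the triple. Summing over all triples gives $\E\sum_{\ell<\ell^*}u_\ell\le p$, which proves~\eqref{eq:sumu}.
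\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We prove the linear bound under weaker assumptions: $\pi(Q)$ contains the test points, and all its points lie within distance $2\epsilon$ of $\conv(\cS)$. Let $Q$ be described by $s$ inequalities. We may assume that $s+1\le p^4$.

Fix a preimage in $Q$ of each test point. Let $a_r(e,\tau)\ge0$ be the slack of inequality $r$ at the preimage of $W[e,\tau]$, and let $a_0:=1$. Drop the functions $a_r$ that vanish identically, and scale the others to have maximum $1$. Put
\[
\delta:=\frac4{9p^6},\qquad\cA^r:=\{(e,\tau)\mid a_r(e,\tau)\ge\delta/65\}.
\]
Given $\omega$ and $\ell$, take $g$ from Proposition~\ref{prop:valid2}. The function $g+96\epsilon$ is nonnegative on $\pi(Q)$. By Farkas' lemma, there are $\mu_r\ge0$ with
\[
g(W[e,\tau])+96\epsilon=\sum_r\mu_ra_r(e,\tau)\qquad\forall(e,\tau)\in E\times[p].
\]
For large $p$, the left-hand side is at most $65$, so $\mu_r\le65$. If $e$ is plain, then some $r$ satisfies $\mu_ra_r(e,\ell)\ge\delta$. For this $r$, we have $\mu_r\ge\delta$ and $(e,\ell)\in\cA^r$. Moreover, $\cA^r$ is disjoint from $T(\omega,\ell)$. Otherwise $96p^{-13}\ge\delta^2/65$, which fails for large $p$.

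Thus every pair $(e,\ell)$ with $e$ plain is counted in Proposition~\ref{prop:count2} for at least one of the sets $\cA^r$, and these sets do not depend on $\omega$. The expected number of such pairs is $p^5/81$. Hence $s+1=\Omega(p^4/\log^3p)$.

Now consider a second-order cone formulation of size $s$ of an $\epsilon$-relaxation. Fix feasible preimages of the $M:=p^5$ test points, and let $\bar\xi$ be their average. We replace each cone $K_r$ by a polyhedron. If $L_r(\bar\xi)$ lies on the boundary of $K_r$, replace $K_r$ by $\face(\{L_r(\bar\xi)\})$. This is a ray or the origin, and it contains the images under $L_r$ of all the preimages. Otherwise, use that the linear automorphisms of $K_r$ act transitively on its interior to assume $L_r(\bar\xi)=(1,0)$. The images $(t,y)$ of the preimages then satisfy $0\le t\le M$. Replace $K_r$ by $\Pi\cap\{t\le M\}$, with $\Pi$ as in~\eqref{eq:BN} and $\eta:=\epsilon/(9M)$.

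The result is a linear formulation of size $O(s\log p)$ whose image contains the test points. Let $\xi$ be feasible for it, and put $\lambda:=\eta M=\epsilon/9$. For each cone replaced in the second way, $L_r(\xi)=(t,y)$ satisfies $\|y\|\le t+\lambda$. Hence $\xi':=(\xi+\lambda\bar\xi)/(1+\lambda)$ is feasible for the original formulation. We have
\[
\pi(\xi)=\pi(\xi')+\lambda\big(\pi(\xi')-\pi(\bar\xi)\big),\qquad\|\pi(\xi')-\pi(\bar\xi)\|_1\le8+\epsilon\le9,
\]
so $\pi(\xi)$ lies within distance $2\epsilon$ of $\conv(\cS)$. The linear bound now gives $s=\Omega(p^4/\log^4p)$.
\end{proof}

\end{document}
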